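# A short unified proof for hybrid quantile estimation in asymmetric power GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhu, Li and Li (2019) showed that the hybrid quantile estimator of the asymmetric power GARCH model is asymptotically normal with or without stationarity. This paper gives a short, self-contained proof. One exact linear identity for the fitted volatility handles both estimation steps in the stationary, explosive and boundary cases at once, and only textbook limit theorems are quoted. The proof also removes the restrictions on the persistence parameter and the extra assumption made at the boundary, which turns out never to hold.

## 1. Introduction

The GARCH model of Engle (1982) and Bollerslev (1986) has many extensions in which volatility reacts differently to gains and losses. One of them is the asymmetric power GARCH model (Pan et al., 2008),
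$$
\epsilon_t=h_t^{1/\delta}\eta_t,\qquad h_t=\omega_0+\alpha_{0+}(\epsilon_{t-1}^+)^\delta+\alpha_{0-}(-\epsilon_{t-1}^-)^\delta+\beta_0h_{t-1}.\tag{1.1}
$$
Here $\delta>0$ is known, the $\eta_t$ are i.i.d., $x^+=\max(x,0)$ and $x^-=\min(x,0)$. The model is stationary, explosive or on the boundary according as
$$
\gamma_0=E\log a_0(\eta_t),\qquad a_0(x)=\alpha_{0+}(x^+)^\delta+\alpha_{0-}(-x^-)^\delta+\beta_0,\tag{1.2}
$$
is negative, positive or zero.

Quasi-likelihood theory without stationarity is due to Jensen and Rahbek (2004) and Francq and Zakoïan (2012, 2013a). For stationary GARCH models, Zheng et al. (2018) introduced the hybrid estimator, a quasi-likelihood fit followed by a weighted linear quantile regression. Wang et al. (2019, Theorem 3.1) extended it to (1.1) for every sign of $\gamma_0$.

Their proof, the only one we know, has several layers. It imports from Francq and Zakoïan (2013a) stationary approximations of the fitted volatility and its derivatives, uniform in the parameter, and refers to that paper for the first step. It then proves consistency of the second step and splits the subgradient into four terms, using further arguments of Zheng et al. (2018) and Zhu and Ling (2011). The stationary case is referred separately to Zheng et al. (2018) and Hamadeh and Zakoïan (2011).

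This paper makes two contributions. First, it replaces all of this by a single argument. Subtracting the true volatility recursion from the fitted one gives an exact linear identity. Read in one direction, the identity shows that a good fit forces a small parameter error. Read in the other, it makes both criteria nearly quadratic. We therefore need no limiting criterion, no stationary approximation away from the true parameter, no subgradient equation and no separate consistency proof for the second step.

Second, the same argument covers the boundary without any extra assumption. This matters because the boundary assumption of Wang et al. (2019) cannot be satisfied; see Remark 3.

Several devices are borrowed. Bounding $h_{t-j}/h_t$ by an i.i.d. product goes back to Lee and Hansen (1994) and Jensen and Rahbek (2004). Moments of the ratio of true to fitted volatility are used by Francq and Zakoïan (2012, 2013a). Our exponential bound is of the type of Bennett (1962) and Freedman (1975). The decomposition of the check loss is that of Knight (1998), and the convexity step follows Pollard (1991) and Hjort and Pollard (1993).

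Section 2 recalls the estimator, Section 3 states the theorem, and Section 4 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\mathrm I(\cdot)$ for an indicator, and $C$ for a constant that may change from line to line.

## 2. The hybrid conditional quantile estimator

Let $\theta=(\omega,\vartheta')'$, with $\vartheta=(\alpha_+,\alpha_-,\beta)'$, range over a compact set $\Theta\subset(0,\infty)^4$, and let $\theta_0$ be the true value. We observe $\epsilon_1,\dots,\epsilon_n$. The starting value $h_1\ge\omega_0$ is independent of $\{\eta_t:t\ge1\}$, which allows both a fixed start and the stationary solution.

Fix $\tau\in(0,1)$ and let $Q_{\tau,\eta}$ be the $\tau$th quantile of $\eta_t$. Put $T(x)=|x|^\delta\operatorname{sgn}(x)$, $b_\tau=T(Q_{\tau,\eta})$ and $y_t=T(\epsilon_t)$. The conditional $\tau$th quantile of $y_t$ is $\theta_{\tau0}'z_t$, where
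$$
\theta_{\tau0}=(\omega_{\tau0},\vartheta_{\tau0}')'=b_\tau\theta_0,\qquad z_t=\big(1,(\epsilon_{t-1}^+)^\delta,(-\epsilon_{t-1}^-)^\delta,h_{t-1}\big)'.
$$
The fitted volatility is
$$
s_t(\theta)=\omega+\alpha_+(\epsilon_{t-1}^+)^\delta+\alpha_-(-\epsilon_{t-1}^-)^\delta+\beta s_{t-1}(\theta).
$$
It starts from a given value for $\epsilon_0$ and a given $s_0(\theta)\ge0$, which is constant or Lipschitz in $\theta$.

*Step 1* (Generalized quasi-likelihood; Francq and Zakoïan, 2013b). For a chosen $r>0$, let $\tilde\theta$ minimize over $\Theta$
$$
\sum_{t=1}^n\Big\{\log s_t^{r/\delta}(\theta)+\frac{|\epsilon_t|^r}{s_t^{r/\delta}(\theta)}\Big\}.\tag{2.1}
$$

*Step 2* (Quantile regression). Let $\tilde z_t$ be $z_t$ with $s_{t-1}(\tilde\theta)$ in place of $h_{t-1}$, and let $\rho_\tau(x)=x\{\tau-\mathrm I(x<0)\}$. Then $\hat\theta_\tau=(\hat\omega_\tau,\hat\vartheta_\tau')'$ minimizes over $\Theta_\tau=b_\tau\Theta$
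$$
G_n(\theta_\tau)=\sum_{t=1}^n\frac{\rho_\tau(y_t-\theta_\tau'\tilde z_t)}{s_t(\tilde\theta)}.\tag{2.2}
$$

The conditional quantile of $\epsilon_t$ is estimated by $T^{-1}(\hat\theta_\tau'\tilde z_t)$.

## 3. Asymptotic properties of the estimator

We work under the following conditions.

**Assumption 3.1.** The point $\theta_0$ is interior to $\Theta$, $E|\eta_t|^r=1$ and $E|\eta_t|^{2r}<\infty$.

**Assumption 3.2.** $T(\eta_t)$ has an almost everywhere positive density $f$, and its distribution function has derivative $f(b_\tau)>0$ at $b_\tau\ne0$.

**Assumption 3.3** (only when $\gamma_0>0$)**.** For every $(\omega,\vartheta)\in\Theta$ and every $\vartheta^*$ in a fixed neighbourhood of $\vartheta_0$, there is $(\omega^*,\vartheta^*)\in\Theta$ with $|\omega^*-\omega|\le C\|\vartheta^*-\vartheta\|$.

Put
$$
\kappa_{1r}=\frac{E[|\eta_t|^r\mathrm I(\eta_t<Q_{\tau,\eta})]-\tau}{r},\qquad\kappa_{2r}=\frac{E|\eta_t|^{2r}-1}{r^2}.
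$$
For $\gamma_0<0$, take the stationary solution, write $\dot h_t=\sum_{j\ge0}\beta_0^jz_{t-j}$ for the gradient of the volatility at $\theta_0$, and set
$$
\Omega=E\frac{z_tz_t'}{h_t^2},\qquad H=E\frac{z_t\dot h_t'}{h_t^2},\qquad J=E\frac{\dot h_t\dot h_t'}{h_t^2},\qquad \Gamma=E\frac{\beta_0z_t\dot h_{t-1}'}{h_t^2}=H-\Omega .
$$
Next let
$$
\xi_t=\frac{\big((\eta_{t-1}^+)^\delta,(-\eta_{t-1}^-)^\delta,1\big)'}{a_0(\eta_{t-1})},\qquad \pi_{tj}=\prod_{i=1}^j\frac{\beta_0}{a_0(\eta_{t-i})},\qquad d_t=\sum_{j\ge0}\pi_{tj}\xi_{t-j}.
$$
This $d_t$ is the vector $d_t(\vartheta_0)$ of Wang et al. (2019). The first two entries agree term by term. Their third entry is $\beta_0^{-1}\sum_{j\ge2}(j-1)(\pi_{t,j-1}-\pi_{tj})$, which equals ours after summation by parts. Set
$$
\Omega_\vartheta=E\xi_t\xi_t',\qquad H_\vartheta=E\xi_td_t',\qquad J_\vartheta=Ed_td_t',\qquad\Gamma_\vartheta=E\frac{\beta_0\xi_td_{t-1}'}{a_0(\eta_{t-1})}=H_\vartheta-\Omega_\vartheta .
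$$

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold.*

*(i) [Stationary case] If $\gamma_0<0$, then $\sqrt n(\hat\theta_\tau-\theta_{\tau0})\to_dN(0,\Sigma_r)$, where*
$$
\Sigma_r=\Omega^{-1}\Big[\frac{\tau-\tau^2}{f^2(b_\tau)}\Omega+\frac{\kappa_{1r}\delta b_\tau}{f(b_\tau)}\big(\Gamma J^{-1}H'+HJ^{-1}\Gamma'\big)+\kappa_{2r}\delta^2b_\tau^2\,\Gamma J^{-1}\Gamma'\Big]\Omega^{-1}.
$$

*(ii) [Explosive case] If $\gamma_0>0$, then $\sqrt n(\hat\vartheta_\tau-\vartheta_{\tau0})\to_dN(0,\Sigma_{\vartheta,r})$, where $\Sigma_{\vartheta,r}$ is given by the same formula with $\Omega_\vartheta,H_\vartheta,J_\vartheta,\Gamma_\vartheta$.*

*(iii) [Boundary case] If $\gamma_0=0$, the conclusion of (ii) holds, and moreover $\hat\omega_\tau-\omega_{\tau0}=O_p(n^{-1/4})$.*

**Remark 1.** These are the limits in Theorem 3.1 of Wang et al. (2019). We do not need their conditions $\beta<1$ in (i) and $\beta<\|1/a_0(\eta_t)\|_p^{-1}$ in (iii), nor a derivative of $f$. Assumption 3.2 spells out two things that their statement presupposes. A density can be changed at one point, so $f(b_\tau)$ has to mean the derivative of the distribution function. Also, $b_\tau=0$ would reduce $\Theta_\tau$ to a single point.

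**Remark 2.** Assumption 3.3 makes explicit, in a weaker form, something used in the original proof. The first-order condition there varies $\vartheta_\tau$ freely at the inconsistent $\hat\omega_\tau$, as one can when $\Theta$ is a product set. Products satisfy Assumption 3.3 with $\omega^*=\omega$. Convex sets satisfy it too, because the endpoints of their $\omega$-sections are convex or concave in $\vartheta$, hence Lipschitz near $\vartheta_0$. Some such condition is unavoidable: the example at the end of the Appendix shows that (ii) is false for arbitrary compact $\Theta$.

**Remark 3.** For (iii), Wang et al. (2019) follow Francq and Zakoïan (2012, 2013a) in assuming
$$
E\Big\{1+\sum_{i=1}^{t-1}a_0(\eta_1)\cdots a_0(\eta_i)\Big\}^{-1}=o(t^{-1/2}).\tag{3.1}
$$
Under Assumptions 3.1–3.2, this never holds when $\gamma_0=0$. For $h_1=\omega_0$ the left side equals $E(\omega_0/h_t)$, so (3.1) would give $\sum_{t\le n}Eh_t^{-2}=o(\sqrt n)$, contrary to Lemma A.1.

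Tao et al. (2024, Remark 3) suspected this failure from simulations and left the boundary case open. The order $t^{-1/2}$ for such expectations is known from branching processes in random environment (Kozlov, 1976). Part (iii) also shows that the impossibility of inference on the intercept, stated for $\gamma_0\ge0$ by Francq and Zakoïan (2013a, Section 5.2), does not extend to $\gamma_0=0$.

## 4. Conclusion

Both steps of the hybrid estimator are governed by one linear identity. The three regimes differ only in the information about the intercept, which is of order $n$, of order $\sqrt n$, or bounded. Once the intercept is scaled accordingly, one proof covers all three.

## Appendix: Proofs

Besides the strong law, the ergodic theorem and Doob's $L^2$ inequality, we quote two results.

* If $S_t$ is a random walk with i.i.d. centred steps of variance $\sigma^2\in(0,\infty)$, then $n^{-1/2}\max_{0\le t\le n}S_t\to_d|N(0,\sigma^2)|$ (Erdős and Kac, 1946).
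* If $\zeta_t$ are stationary, ergodic, square-integrable martingale differences, then $n^{-1/2}\sum_{t\le n}\zeta_t\to_dN(0,E\zeta_t\zeta_t')$ (Billingsley, 1961).

**Notation.** The limit laws do not depend on $h_1$, so we condition on it and treat it as a constant. We extend $\{\eta_t:t\ge1\}$ to a two-sided i.i.d. sequence. A variable with index $t$ is *predictable* if it depends only on $\eta_{t-1},\eta_{t-2},\dots$. Write
$$
b=b_\tau,\quad f_0=f(b_\tau),\quad k=r/\delta,\quad a_t=a_0(\eta_t),\quad S_t=\sum_{i=1}^t\log a_i,
$$
$$
U_t=|\eta_t|^r,\qquad Y_t=T(\eta_t),\qquad e_t=Y_t-b,\qquad\psi_t=\tau-\mathrm I(e_t<0).
$$
Then $h_{t+1}=\omega_0+a_th_t$, $a_t>\beta_0$ a.s., and $0<\operatorname{Var}(\log a_t)<\infty$. If $B_t$ is predictable and $\chi(\eta_t)$ is centred with finite variance, orthogonality gives
$$
E\Big\|\sum_t\chi(\eta_t)B_t\Big\|^2\le C\sum_tE\|B_t\|^2.\tag{A.1}
$$

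**The identity.** For $t\ge2$ let
$$
X_t=z_t/h_t=\big(1/h_t,\ (1-\omega_0/h_t)\xi_t'\big)'.\tag{A.2}
$$
This vector is bounded, because its entries are non-negative and $\theta_0'X_t=1$. Its last entry is $g_t=h_{t-1}/h_t\le1/a_{t-1}$. Let $R_t(\theta)=s_t(\theta)/h_t-1$ be the relative error of the fit. Subtracting the recursion for $h_t$ from that for $s_t$ gives
$$
R_t(\theta)=(\theta-\theta_0)'X_t+\beta g_tR_{t-1}(\theta).\tag{A.3}
$$
By iteration,
$$
R_t(\theta)=(\theta-\theta_0)'D_t(\beta)+\frac{\beta^{t-1}\{s_1(\theta)-h_1\}}{h_t},\qquad D_t(\beta)=\sum_{j=0}^{t-2}\beta^j\frac{z_{t-j}}{h_t}.\tag{A.4}
$$
We abbreviate $D_t=D_t(\beta_0)$, so that $D_t=X_t+\beta_0g_tD_{t-1}$.

**Scaling.** Define
$$
P_n=\begin{cases}n^{-1/2}I_4,&\gamma_0<0,\\ \operatorname{diag}(n^{-1/4},\,n^{-1/2}I_3),&\gamma_0=0,\\ n^{-1/2}(0,I_3)'\quad(\text{a }4\times3\text{ matrix}),&\gamma_0>0.\end{cases}
$$
The *coordinate* of $\theta$ about $\theta_0$ is the vector $u$ with $\theta-\theta_0=P_nu$, the first of these four equations being ignored when $\gamma_0>0$. Let $\tilde u$ be the coordinate of $\tilde\theta$.

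Suppose that $\theta\in\Theta$ has coordinate $u$ and that $u^*=O_p(1)$. By Assumptions 3.1 and 3.3, with probability tending to one there is $\theta^*\in\Theta$ with coordinate $u^*$ and
$$
\|\theta^*-\theta\|\le Cn^{-1/4}\|u^*-u\|.\tag{A.5}
$$

Put $X_{nt}=P_n'X_t$, $D_{nt}(\beta)=P_n'D_t(\beta)$, $D_{nt}=P_n'D_t$ and $m=\lceil n^{1/10}\rceil$. Sums and maxima over $t$ stop at $n$. Let
$$
\Omega_n=\sum_{t>m}X_{nt}X_{nt}',\qquad H_n=\sum_{t>m}X_{nt}D_{nt}',\qquad J_n=\sum_{t>m}D_{nt}D_{nt}',
$$
$$
\Psi_n=\sum_{t>m}\psi_tX_{nt},\qquad Z_n=\sum_{t>m}(U_t-1)D_{nt}.
$$

Lemmas A.1–A.3 describe these regressors, and the first of them is needed only at the boundary. Lemmas A.4–A.5 treat Step 1. Step 2 is treated in the proof of the theorem.

**Lemma A.1.** *If $\gamma_0=0$, then $\sum_tEh_t^{-1}=O(\sqrt n)$ and $\sqrt n\big/\sum_th_t^{-2}=O_p(1)$.*

*Proof.* Let $A_n=\sum_th_t^{-1}$ and $M_n=\max_{0\le t\le n}(-S_t)$. Since $h_{t+1}e^{-S_t}=h_te^{-S_{t-1}}+\omega_0e^{-S_t}$,
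$$
\sum_{t=1}^n\log\frac{h_{t+1}}{a_th_t}=\log\Big(1+\frac{\omega_0}{h_1}\sum_{t=1}^ne^{-S_t}\Big)=M_n+O(\log n),
$$
with a deterministic bound on the error. The $t$th term on the left lies between $\omega_0/h_{t+1}$ and $\omega_0/(\beta_0h_t)$. Hence $EA_n=O(\sqrt n)$ by Doob's inequality, and $\sqrt n/A_n=O_p(1)$ by the Erdős–Kac theorem.

By Jensen's inequality, $\mu=E(1/a_t)>1$. Summing $1/h_{t+1}\ge1/(a_th_t)-C/h_t^2$ gives
$$
C\sum_th_t^{-2}\ge(\mu-1)A_n+\sum_t\frac{1/a_t-\mu}{h_t}-\frac1{\omega_0}.
$$
The sum on the right is $O_p(n^{1/4})$ by (A.1), which proves the second claim. ∎

**Lemma A.2.** *There are constants $\bar\beta>\beta_1>\beta_0$ and predictable variables $W_{nt}\ge n^{-1/2}$ with the following properties.*

*(a) $\sum_tEW_{nt}^2=O(1)$, $\sum_tEW_{nt}^4=o(1)$ and $\max_tW_{nt}=O_p(n^{-1/4})$.*

*(b) $\bar\beta g_tW_{n,t-1}\le W_{nt}$, and $\|P_n'z_{t-j}\|/h_t\le C\bar\beta^{-j}W_{nt}$ for $0\le j\le t-2$. Hence, for $\beta\le\beta_1$,*
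$$
\|X_{nt}\|+\|D_{nt}(\beta)\|\le CW_{nt},\qquad\|D_{nt}(\beta)-D_{nt}\|\le C|\beta-\beta_0|W_{nt}.
$$

*(c) Almost surely, $R_t(\theta)=u'D_{nt}(\beta)+o(n^{-2})$ uniformly over $t\ge m$ and over $\theta\in\Theta$ with $\beta\le\beta_1$.*

*Proof.* Since $\beta_0/a_t<1$ a.s., we can choose $\bar\beta>\beta_1>\beta_0$ with $\|\bar\beta/a_t\|_4<1$. Jensen's inequality gives $\log\bar\beta<\gamma_0$. The stationary sequence $w_t=\sum_{j\ge0}\prod_{i=1}^j(\bar\beta/a_{t-i})$ has a finite fourth moment, so $\max_tw_t=O_p(n^{1/4})$. Take
$$
W_{nt}=n^{-1/2}w_t+\mathrm I(\gamma_0=0)\,n^{-1/4}/h_t .
$$
Then (a) follows from Lemma A.1 and $h_t\ge\omega_0$.

The first inequality in (b) holds because $w_t=1+\bar\beta w_{t-1}/a_{t-1}$, and $\bar\beta<1$ when $\gamma_0=0$. Iterating it from $\|X_{n,t-j}\|\le CW_{n,t-j}$ gives the second.

By (A.4), the error in (c) is at most $C\bar\beta^t/h_t$, plus $Ct(1+\bar\beta^t)/h_t$ from the intercept when $\gamma_0>0$. As $h_t\ge h_1e^{S_{t-1}}$ and $S_t/t\to\gamma_0$, these bounds decay exponentially in $t$, almost surely. ∎

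In particular, $\Omega_n,H_n,J_n,\Psi_n$ and $Z_n$ are $O_p(1)$.

**Lemma A.3.** *(a) If $\gamma_0<0$, then $(\Omega_n,H_n,J_n)\to_p(\Omega,H,J)$, and $(\Psi_n,Z_n)$ converges in law to a centred normal pair $(\Psi,Z)$ with*
$$
E\Psi\Psi'=(\tau-\tau^2)\Omega,\qquad E\Psi Z'=-r\kappa_{1r}H,\qquad EZZ'=r^2\kappa_{2r}J.
$$
*If $\gamma_0\ge0$, the same holds for the $\vartheta$-blocks, with $\Omega_\vartheta,H_\vartheta,J_\vartheta$.*

*(b) If $\gamma_0=0$, the entries of $\Omega_n,H_n,J_n$ that pair $\omega$ with $\vartheta$ are $o_p(1)$.*

*(c) In all cases, $\Omega_n^{-1}$ and $J_n^{-1}$ are $O_p(1)$.*

*Proof.* (a) If $\gamma_0<0$, let $h_t^*=\omega_0\sum_{j\ge0}a_{t-1}\cdots a_{t-j}$ be the stationary solution. Then $h_t-h_t^*=e^{S_{t-1}}(h_1-h_1^*)\to0$ a.s. If $\gamma_0\ge0$, put $h_t^*=\infty$. In that case $h_t\ge\omega_0\max_{j<t}a_{t-1}\cdots a_{t-j}$, which has the law of $\omega_0\exp(\max_{j<t}S_j)$ and so tends to infinity in probability. In both cases $1/h_t-1/h_t^*\to_p0$.

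Define $X_t^*$ by the right side of (A.2) with $h_t^*$ for $h_t$. Let $g_t^*$ be its last entry, and put
$$
D_t^*=\sum_{j\ge0}\beta_0^jg_t^*\cdots g_{t-j+1}^*X_{t-j}^*.
$$
The pair $(X_t^*,D_t^*)$ is stationary and ergodic. It is the stationary version of $(z_t/h_t,\dot h_t/h_t)$ if $\gamma_0<0$, and its $\vartheta$-part is $(\xi_t,d_t)$ otherwise.

The $j$th terms of $D_t$ and $D_t^*$ are bounded by $C\pi_{tj}\le C$, their difference is $o_p(1)$, and $\|\pi_{tj}\|_2=\|\beta_0/a_t\|_2^j$ is summable. Thus $X_t-X_t^*$ and $D_t-D_t^*$ tend to zero in $L^2$. By the Cauchy–Schwarz inequality and (A.1), we may use the starred variables in the sums concerned. The ergodic theorem and the martingale central limit theorem now give (a), since $E\psi_t(U_t-1)=-r\kappa_{1r}$.

(b) Here $\beta_0<1$, so the first entries of $X_t$ and $D_t$ are at most $C/h_t$. All their entries are at most $Cw_t$. By Hölder's inequality and Lemma A.1,
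$$
n^{-3/4}\sum_tE(w_t/h_t)\le Cn^{-3/4}\,n^{1/4}\,(n^{1/2})^{3/4}\to0 .
$$

(c) If $c'X_t^*=0$ a.s., then $c_1/h_{t-1}^*+c_2Y_{t-1}^+-c_3Y_{t-1}^-+c_4=0$ a.s. Since $Y_{t-1}$ has a positive density and is independent of $h_{t-1}^*$, we get $c_2=c_3=0$. If $\gamma_0\ge0$, it follows that $c_4=0$. If $\gamma_0<0$, then $h_{t-1}^*$ is not constant, so $c_1=c_4=0$. Hence $\Omega_\vartheta$ and $\Omega$ are positive definite.

Together with (a), and with (b) and Lemma A.1 when $\gamma_0=0$, this gives $\Omega_n^{-1}=O_p(1)$. Finally, $X_t=D_t-\beta_0g_tD_{t-1}$ with $\beta_0g_t\le1$. Therefore $c'\Omega_nc\le4c'J_nc+2\|D_{nm}\|^2$ for unit vectors $c$, and $\|D_{nm}\|=o_p(1)$. ∎

We turn to Step 1. Put $q_t(\theta)=\{1+R_t(\theta)\}^{-k}$ and $\varphi(q)=q-1-\log q$. Up to a term free of $\theta$, (2.1) equals $L_n(\theta)=\sum_t\ell_t(\theta)$, where
$$
\ell_t=U_t(q_t-1)-\log q_t=\varphi(q_t)+(U_t-1)(q_t-1).
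$$

Let $V_t=\sup_\Theta h_t/s_t(\theta)$. Comparing the two recursions gives, for any $c>0$ and with $C$ free of $c$,
$$
V_{t+1}\le C+C\min(|Y_t|^{-1},V_t)\le C+C/c+CV_t\,\mathrm I(|Y_t|\le c).
$$
Given $p\ge1$, choose $c$ with $CP(|Y_t|\le c)^{1/p}\le1/2$. Since $Y_t$ is independent of $V_t$, we obtain $\sup_t\|V_t\|_p<\infty$.

The entries of $\theta$ are bounded away from zero, so induction on $t$ gives $|\log s_t(\theta)-\log s_t(\theta^*)|\le Ct\|\theta-\theta^*\|$ on $\Theta$. Hence
$$
|\ell_t(\theta)-\ell_t(\theta^*)|\le Ct(1+U_tV_t^k)\|\theta-\theta^*\|,\qquad E(U_tV_t^k)\le C.\tag{A.6}
$$

**Lemma A.4.** $\tilde u=o_p(n^{1/4})$.

*Proof.* Fix $c>0$, and let $\lambda=\log n/(4c\sqrt n)$ and $\Phi_n(\theta)=\sum_t\varphi(q_t(\theta))$. Define
$$
\mathcal E_t=\{U_t\le c\sqrt n,\ V_t^k\le n^{1/8}\},\qquad\mathcal E=\bigcap_{t\le n}\mathcal E_t.
$$
Then $P(\mathcal E)\to1$, because $EU_t^2<\infty$ and $V_t$ has bounded moments of every order.

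Fix $\theta$, and put $\zeta_t=\lambda(1-U_t)(q_t-1)$. For large $n$ we have $\zeta_t\le\lambda\max(U_t,q_t)\le\frac14\log n$ on $\mathcal E_t$. On this event, therefore, $e^{\zeta_t}\le1+\zeta_t+n^{1/4}\zeta_t^2/2$, and the right side is positive everywhere. Also $(q-1)^2\le2\max(1,q)\varphi(q)$, and $q_t\le V_t^k$ with both sides predictable. So, for large $n$ not depending on $\theta$,
$$
E\big[e^{\zeta_t}\mathrm I(\mathcal E_t)\mid\eta_{t-1},\eta_{t-2},\dots\big]\le1+Cn^{3/8}\lambda^2\varphi(q_t)\le e^{\lambda\varphi(q_t)/2}.
$$
Successive conditioning gives $E[\exp\{\lambda(\Phi_n/2-L_n)\}\mathrm I(\mathcal E)]\le1$. By Markov's inequality,
$$
P\big(\mathcal E\cap\{\Phi_n(\theta)/2-L_n(\theta)>36c\sqrt n\}\big)\le n^{-9}.
$$

Take an $n^{-2}$-net of $\Theta$ with $O(n^8)$ points, and let $\theta^\circ$ be its point nearest to $\tilde\theta$. By (A.6),
$$
L_n(\theta^\circ)\le L_n(\tilde\theta)+O_p(1)\le L_n(\theta_0)+O_p(1)=O_p(1).
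$$
The last step holds because, almost surely, $R_t(\theta_0)$ decays exponentially and $U_t=o(t)$. As $c$ is arbitrary, a union bound over the net yields $\Phi_n(\theta^\circ)=o_p(\sqrt n)$.

We now read (A.3) backwards. Since $X_t$ is bounded and $\min(1,R_t^2)\le C\varphi(q_t)$,
$$
\{(\theta-\theta_0)'X_t\}^2\le C\min(1,R_t^2+R_{t-1}^2)\le C\{\varphi(q_t)+\varphi(q_{t-1})\}.
$$
For $t>m$ we have $(\theta^\circ-\theta_0)'X_t=\tilde u'X_{nt}+O_p(n^{-2})$ uniformly in $t$. Summing at $\theta=\theta^\circ$ gives $\tilde u'\Omega_n\tilde u=o_p(\sqrt n)$, and Lemma A.3(c) finishes the proof. ∎

**Lemma A.5.** $\tilde u=(kJ_n)^{-1}Z_n+o_p(1)$.

*Proof.* Let $\theta\in\Theta$ be any random point with coordinate $u=o_p(n^{1/4})$. Then $\beta\to_p\beta_0$. By Lemma A.2, uniformly in $t>m$,
$$
R_t=o_p(1),\qquad R_t^2=(u'D_{nt})^2+o_p(1+\|u\|^2)W_{nt}^2.
$$
For $|R_t|\le1/2$, Taylor's formula in the scalar $R_t$ gives
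$$
\ell_t=-k(U_t-1)R_t+\tfrac12\{k^2+k(k+1)(U_t-1)\}R_t^2+O\big((1+U_t)|R_t|^3\big).
$$
By Lemma A.2(a) and (A.1), $\sum_t(1+U_t)W_{nt}^2=O_p(1)$ and $\sum_{t>m}(U_t-1)D_{nt}D_{nt}'=o_p(1)$. This takes care of the last two terms.

For the first term, $\sum_{t>m}(U_t-1)D_{nt}(\beta)$ is a polynomial $\sum_j\beta^jZ_{nj}$ in $\beta$. Its coefficients satisfy $E\|Z_{nj}\|\le C\bar\beta^{-j}$, by (A.1) and Lemma A.2(b). Its derivative is therefore $O_p(1)$ uniformly on $[0,\beta_1]$, so its value at our random $\beta$ is $Z_n+o_p(1)$. With Lemma A.2(c), we obtain
$$
\sum_{t>m}\ell_t(\theta)=-ku'Z_n+\tfrac12k^2u'J_nu+o_p(1+\|u\|^2).
$$

Apply this to $\tilde\theta$ and to the point $\theta^*$ that (A.5) provides for $u^*=(kJ_n)^{-1}Z_n$. By (A.6), the first $m$ terms of $L_n$ at these two points differ by $O_p(m^2n^{-1/4})\|\tilde u-u^*\|$. Hence
$$
0\ge L_n(\tilde\theta)-L_n(\theta^*)=\tfrac12k^2(\tilde u-u^*)'J_n(\tilde u-u^*)+o_p(1+\|\tilde u-u^*\|^2).
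$$
The claim follows because $J_n^{-1}=O_p(1)$. ∎

**Proof of Theorem 3.1.** Write $\tilde R_t=R_t(\tilde\theta)$ and $\tilde X_t=\tilde z_t/s_t(\tilde\theta)$. The vector $\tilde X_t$ is bounded, since $\tilde\theta'\tilde X_t=1$. Remainders below are uniform in $t>m$.

*First, we expand the regressors.* Lemma A.5 gives $\tilde u=O_p(1)$. By Lemma A.2, $\tilde R_t=\tilde u'D_{nt}+O_p(n^{-1/2})W_{nt}$ for $t\ge m$. Let $\iota=(0,0,0,1)'$. Using $n^{-1/2}\le W_{nt}$ and $g_tW_{n,t-1}\le CW_{nt}$, we get
$$
\tilde X_t=\frac{X_t+\iota g_t\tilde R_{t-1}}{1+\tilde R_t}=X_t+\big(\iota g_tD_{n,t-1}'-X_tD_{nt}'\big)\tilde u+O_p(1)W_{nt}^2 .
$$
The matrix in parentheses is predictable and has norm at most $CW_{nt}$. So $\sum_{t>m}\psi_t(\tilde X_t-X_t)=O_p(1)$ by (A.1), and
$$
P_n'\sum_{t>m}\psi_t\tilde X_t=\Psi_n+o_p(1).\tag{A.7}
$$

Let $\theta_\tau$ be any random point in the convex hull of $\Theta_\tau$ whose coordinate $v$ *about* $b\tilde\theta$ is $O_p(1)$. Then $(\theta_\tau-b\tilde\theta)'\tilde X_t=v'P_n'\tilde X_t+o_p(n^{-2})$. The error here arises only when $\gamma_0>0$, and in that case $1/h_t$ decays exponentially. Since $\tilde\theta'\tilde z_t=s_t(\tilde\theta)$, we have $y_t-\theta_\tau'\tilde z_t=h_t(e_t-\Delta_t)$, where
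$$
\Delta_t=b\tilde R_t+(1+\tilde R_t)(\theta_\tau-b\tilde\theta)'\tilde X_t=b\tilde u'D_{nt}+v'X_{nt}+o_p(1)W_{nt}.\tag{A.8}
$$

*Second, we expand the criterion.* Knight's identity reads
$$
\rho_\tau(e_t-x)=\rho_\tau(e_t)-x\psi_t+K_t(x),\qquad K_t(x)=\int_0^x\{\mathrm I(e_t<s)-\mathrm I(e_t<0)\}\,ds\ge0 .
$$
The $t$th term of $G_n(\theta_\tau)$ is $\rho_\tau(e_t-\Delta_t)/(1+\tilde R_t)$, and $\max_{t>m}|\tilde R_t|=o_p(1)$. By (A.7) and (A.8), the terms with $t>m$ sum to a quantity free of $\theta_\tau$ plus
$$
-v'\Psi_n+\{1+o_p(1)\}\sum_{t>m}K_t(\Delta_t)+o_p(1).\tag{A.9}
$$

Assumption 3.2 gives $EK_t(x)=f_0x^2/2+o(x^2)$ as $x\to0$. It also gives $P(|e_t|\le x)\le Cx$ for all $x>0$, and hence $EK_t^2(x)\le C|x|^3$. Take non-random $(u,v)$ and put $x_t=bu'D_{nt}+v'X_{nt}$. Centred at its conditional means, $\sum_{t>m}K_t(x_t)$ has variance at most $C\sum_tEW_{nt}^3$, which tends to zero by Lemma A.2(a). Thus
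$$
\sum_{t>m}K_t(x_t)=\tfrac12f_0\sum_{t>m}x_t^2+o_p(1).\tag{A.10}
$$

Now let $x_t$ and $x_t^*$ be arbitrary arrays, predictable or not, with $|x_t|,|x_t^*|\le MW_{nt}$ and $|x_t-x_t^*|\le cW_{nt}$. Then
$$
\sum_{t>m}|K_t(x_t)-K_t(x_t^*)|\le c\sum_{t>m}W_{nt}\,\mathrm I(|e_t|\le MW_{nt}),
$$
and the last sum has mean at most $CM$. Consequently, both sums in (A.10) have $O_p(1)$ Lipschitz constants on bounded sets of $(u,v)$, and a finite net makes (A.10) uniform on such sets. The same bound removes the $o_p(1)W_{nt}$ in (A.8). Up to a term free of $\theta_\tau$, (A.9) therefore equals
$$
\tfrac12f_0(v-v^*)'\Omega_n(v-v^*)+o_p(1),\qquad v^*=\Omega_n^{-1}\big(\Psi_n/f_0-bH_n\tilde u\big)=O_p(1).\tag{A.11}
$$

*Third, we use convexity.* Let $\hat v$ be the coordinate of $\hat\theta_\tau$ about $b\tilde\theta$. By (A.5), applied to $b\Theta$, with probability tending to one there is $\theta_\tau^*\in\Theta_\tau$ with coordinate $v^*$ and
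$$
\|\theta_\tau^*-\hat\theta_\tau\|\le Cn^{-1/4}\|v^*-\hat v\|.
$$
Let $\bar\theta_\tau$ be the point on the segment from $\theta_\tau^*$ to $\hat\theta_\tau$ whose coordinate $\bar v$ satisfies $\|\bar v-v^*\|=\min(1,\|\hat v-v^*\|)$.

Since $G_n$ is convex and $G_n(\hat\theta_\tau)\le G_n(\theta_\tau^*)$, we have $G_n(\bar\theta_\tau)\le G_n(\theta_\tau^*)$. The first $m$ terms of $G_n$ at $\bar\theta_\tau$ and $\theta_\tau^*$ differ by at most $Cmn^{-1/4}\to0$. So (A.11) gives $(\bar v-v^*)'\Omega_n(\bar v-v^*)\le o_p(1)$. By Lemma A.3(c), $\bar v-v^*=o_p(1)$, and hence $\hat v=v^*+o_p(1)$.

*Finally, we pass to the limit.* The coordinate of $\hat\theta_\tau$ about $\theta_{\tau0}$ is $\hat u=\hat v+b\tilde u$. We have shown that $\hat u$ and $\tilde u$ are $O_p(1)$ and satisfy
$$
\Omega_n\hat u=\Psi_n/f_0-b(H_n-\Omega_n)\tilde u+o_p(1),\qquad kJ_n\tilde u=Z_n+o_p(1).\tag{A.12}
$$
If $\gamma_0<0$, Lemma A.3(a) yields
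$$
\hat u\to_d\Omega^{-1}\Big(\frac{\Psi}{f_0}-\frac{b\delta}{r}\Gamma J^{-1}Z\Big),
$$
a centred normal vector with covariance $\Sigma_r$. This is (i). The same computation with subscripts $\vartheta$ gives (ii).

If $\gamma_0=0$, keep the last three rows of each equation in (A.12). The intercept coordinates drop out by Lemma A.3(b), leaving the equations of case (ii). The first entry of $\hat u$ is $n^{1/4}(\hat\omega_\tau-\omega_{\tau0})$, and it is $O_p(1)$. This proves (iii). ∎

**Example for Remark 2.** This example is not used above. Let $\gamma_0>0$, $\delta=r=2$, $\eta_t\sim N(0,1)$ and $\tau>1/2$. Use zero initial values, so that $s_1(\theta)=\omega$. Take $\Theta=\Theta_0\cup\{\theta_1\}$, where $\Theta_0$ is a box around $\theta_0$ and $\theta_1=(\omega_1,\vartheta_0')'$ with $\omega_1=2\max_{\Theta_0}\omega$. Condition on a value of $\eta_1$ with $y_1>b\omega_1$; the arguments above are unaffected.

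Start from the minimizer of $G_n$ over $b\Theta_0$ and replace its $\vartheta$-part by $\vartheta_{\tau0}$. The estimator $\tilde\theta$ is either $\theta_1$ or a minimizer over $\Theta_0$, so $\|\tilde u\|\le C\|Z_n\|+o_p(1)$. By (A.11) and the convexity step, the replacement raises $G_n$ by at most $C(\|\Psi_n\|^2+\|Z_n\|^2)+o_p(1)$. In the limit, this is below $\tau b/6$ with probability at least some $p>0$ that does not depend on $\eta_1$.

Next replace the intercept by $b\omega_1$. This lowers the first term of $G_n$ by at least $\tau b/2$. It changes the other terms by at most $C\sum_{t=1}^\infty|y_t|^{-1}$, which tends to zero a.s. as $\eta_1\to\infty$. For all large $\eta_1$, the point $b\theta_1$ therefore beats all of $b\Theta_0$ with probability at least $p/2$ in the limit. Hence $\liminf_nP(\hat\vartheta_\tau=\vartheta_{\tau0})>0$, which contradicts the conclusion of (ii).
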